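# Distortion Exponents of Short-Block Modulation Under an Energy Constraint and an Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed number $k$ of Gaussian samples is sent over an infinite-bandwidth Gaussian channel whose noise level is unknown to the transmitter, under an energy constraint on every source realization. We ask which distortion exponents one modulator can deliver at several noise levels at once as the energy grows. Suppose that the possible noise levels lie within a factor $(1+\sqrt{2/k})^2$ of each other, or that there are only two of them. We then determine the minimum energy of every bounded exponent profile, exactly for $k\ge2$ and to within 3% for $k=1$. It is attained, to this accuracy, by layered pulse position modulation. We also show that a scalar modulator meeting the polynomial profile $1/(1+(\tilde E/N)^L)$ at all noise levels $N$ has minimum energy between $1.701\,L\tilde E$ and $1.838\,L\tilde E$ for large $L$. The exact answer for general wide ranges of noise levels remains open.

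## I. Introduction

A battery-powered sensor often has to report a measurement as soon as it is taken, to receivers whose channels it does not know. It can then rely neither on long blocks nor on a design tuned to one noise level. The standard model for this situation is the transmission of $k$ Gaussian samples over an additive white Gaussian noise (AWGN) channel with unlimited bandwidth, energy $E$ per sample and noise level $N$.

When $N$ is known, the cost of short blocks is understood. Long blocks attain the distortion $e^{-2E/N}$ [1], whereas the optimal distortion for $k=1$ decays as $e^{-E/(3N)}$, up to subexponential factors (Burnashev [2], [3]; see also [4]). Zero delay therefore costs a factor of six in energy. Köken, Gündüz and Tuncel [5] showed that this loss disappears if outage events are excluded from the distortion (see also [6]). No events are excluded here.

For unknown $N$, Köken and Tuncel [7] asked for the least energy that meets a prescribed distortion–noise profile. They showed that no finite energy meets an exponential profile at all noise levels. Later work by Baniasadi, Köken and Tuncel [8] and by Lev and Khina [9] studied, among others, the polynomial profiles
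$$D(N)\le \mathcal F_L(N)\triangleq\frac1{1+(\tilde E/N)^L}.\tag{1}$$
These analyses concern long blocks. Lev and Khina also simulated their layered scheme, which uses pulse position modulation (PPM), for $k=1$, and left its analysis open. Work on short robust codes with finite bandwidth [10]–[12] concerns the polynomial decay of the distortion at high signal-to-noise ratio (SNR).

In this work we ask what short blocks cost when the noise level is unknown. Applying a known-noise bound at each level separately ignores the fact that one signal set must serve them all. For (1) with $k=1$ and large $L$, it gives only $E\ge(3/e-o(1))L\tilde E$, where $3/e\approx1.10$.

We analyze a layered PPM scheme and prove a converse that couples the noise levels. For $k\ge2$ the two match if the noise levels lie within a factor $(1+\sqrt{2/k})^2$ or are two in number. For $k=1$ they are within 3% under the same conditions. For (1) with $k=1$, they confine the minimum of $E/(L\tilde E)$ to $[1.701,1.838]$ for large $L$.

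The transmitter has the tree structure of Sahai's repeated PPM [13], and the receiver compares paths of unequal length in the manner of the Fano metric [14]. The converse starts from the usual reduction of estimation to decoding (see, e.g., [15]) and from Haroutunian's change of measure [16]. It also uses the Duncan–Kadota–Zakai–Ziv identity [17], [18], in the spirit of drift representations of entropy [19]. The added ingredient is a feedback channel that gives each digit of the source its own gain and is tested against all the noise levels.

Sec. II states the problem, and Secs. III and IV give background. Sec. V contains the results and Sec. VI evaluates them. Secs. VII and VIII conclude. The proofs are in the appendices.

### A. Notation

Logarithms are natural, $a_+=\max\{a,0\}$, and $w^l=(w_1,\dots,w_l)$. The unit mass at $\theta$ is $\delta_\theta$. A *layer measure* is a finite non-negative measure $\mu$ with compact support in $(0,\infty)$. Its total mass is $|\mu|$ and its *energy* is $\mathcal E(\mu)=\int\theta\,d\mu(\theta)$. Throughout,
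$$\rho\triangleq\sqrt{2/k},\qquad c\triangleq1+\rho .$$

## II. Problem Statement

*Source.* The source $x\in\mathbb R^k$ is standard Gaussian, and $k$ is fixed.

*Transmitter.* It maps $x$ to a waveform $s_x$ with $\int s_x^2(t)\,dt\le kE$ for every $x$. The bandwidth is unconstrained. The transmitter may share a dither with the receiver.

*Channel.* It adds white Gaussian noise of two-sided spectral density $N/2$, as in [9].

*Receiver.* It knows $N$ and produces an estimate $\hat x$.

*Distortion.* $D(N)=\frac1k\mathbb E\|x-\hat x\|^2$.

*Regime.* Let $\mathcal N\subset(0,\infty)$ be the set of possible noise levels. An *exponent profile* $\psi:\mathcal N\to[0,\infty)$ is achieved with normalized energy $E$ by a sequence of schemes of energy $nE$ if
$$\liminf_{n\to\infty}-\frac1n\log D_n(N)\ge\psi(N),\qquad N\in\mathcal N.\tag{2}$$
The infimum of such $E$ is denoted by $E^*(\psi)$.

For $k=1$, we denote by $E_{\rm sc}(L)$ the infimum of the energies of schemes that satisfy (1) for all $N>0$.

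## III. Background: Orthogonal Signaling

Suppose that $e^R$ orthogonal signals are used at $u$ times the energy required by capacity. Their error exponent is $Rg(u)$, where [20, Ch. 8]
$$g(u)=\max_{0\le\alpha\le1}\Big\{\frac{\alpha u}{1+\alpha}-\alpha\Big\}=\begin{cases}0,&u\le1,\\(\sqrt u-1)^2,&1\le u\le4,\\u/2-1,&u\ge4.\end{cases}\tag{3}$$
The maximizer $\alpha(u)=\min\{1,(\sqrt u-1)_+\}$ is non-decreasing in $u$.

Quantizing each sample to $R$ nats and sending the joint index in this way gives the distortion exponent $Rh(u)$, where
$$h(u)\triangleq\min\{2,\,kg(u)\}.$$
The converse involves the related continuous function
$$\bar h(u)\triangleq\begin{cases}k(\sqrt u-1)^2,&0<u\le c^2,\\2,&u\ge c^2.\end{cases}$$
For $u\ge1$,
$$\bar h(u)=h(u)\ \text{ if }k\ge2,\qquad \bar h(u)\le h(6u/c^2)\ \text{ if }k=1.\tag{4}$$
The first relation holds because $c^2\le4$. The second is immediate outside $[4,c^2]$. On that interval its left side is convex and its right side is affine, and it holds at both endpoints.

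## IV. Background: Gaussian Channels With Feedback

Let $Y$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1]$, and let $v$ be bounded and progressively measurable. The equation $d\Lambda=\Lambda\,v\cdot dY$ with $\Lambda(0)=1$ has the unique solution
$$\Lambda(t)=\exp\Big(\int_0^tv\cdot dY-\frac12\int_0^t\|v\|^2\,ds\Big).$$
By Girsanov's theorem [21, Sec. 3.5], $\Lambda(1)$ is a probability density under which $Y-\int_0^\cdot v\,dt$ is a Brownian motion. The density of the path up to time $t$ is $\Lambda(t)$.

We also use the following fact [22]. If $S$ is a bounded random vector and $z$ is an independent standard Gaussian vector, then $I(S;\beta S+z)$ is concave in $\beta^2$. Hence $I(S;\beta S+z)/\beta^2$ is non-increasing in $\beta>0$.

## V. Main Results

**Scheme V.1 (Layered PPM).** Fix finitely or countably many integers $q_l\ge2$ and energies $E_l>0$ with $\sum_lE_l\le E$. Put $R_l=\log q_l$. Assume that the *thresholds* $\theta_l=E_l/R_l$ are non-increasing in $l$.

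*Transmitter:*

- Computes $v_i=\frac12+\frac1\pi\arctan x_i$ and expands each $v_i$ in the mixed radix $q_1,q_2,\dots$. The $l$-th digits form a vector $w_l\in\{0,\dots,q_l-1\}^k$.
- Sends $\sum_l\sqrt{kE_l}\,\phi_{w^l}$, where the pulses $\phi$, one for each digit string, are orthonormal.

*Receiver,* with a parameter $\epsilon\in(0,1)$:

- Lets $J$ be the (finite) number of layers with $\theta_l>N$, and computes
$$\Psi=\sum_lR_l\,h\big((1-\epsilon)\theta_l/N\big).$$
- Gives each string of length $1\le l\le J$ the weight $\frac{\sqrt\epsilon}{2}q_l^{-k}e^{(1-\epsilon)y^2/2}$. Here $y$ is the output of the filter matched to the string's pulse, scaled to unit noise variance.
- Scores each string of length $0,\dots,J$ by the product of the weights of its non-empty prefixes.
- Takes the center $\hat v$ of the cube described by a string of highest score, and outputs $\tan(\pi(\hat v_i-\frac12))$ clipped to $[-\sqrt{2\Psi},\sqrt{2\Psi}]$.

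For a layer measure $\mu$, define
$$\psi_\mu(N)=\int h(\theta/N)\,d\mu(\theta),\qquad\bar\psi_\mu(N)=\int\bar h(\theta/N)\,d\mu(\theta).$$

### A. Achievability and Converse

The following two theorems are proved in Apps. A and B.

**Theorem V.1.** *For every $N>0$, Scheme V.1 satisfies*
$$D(N)\le81\,(1+2\Psi)^2\,(2/\sqrt\epsilon)^J\,e^{-\Psi}.\tag{5}$$
*Consequently, $E^*(\psi_\mu)\le\mathcal E(\mu)$ for every layer measure $\mu$, with $\mathcal N=(0,\infty)$.*

**Theorem V.2.** *Let $\mu$ be a layer measure. Suppose that, along some sequence $n\to\infty$, arbitrary schemes of energy $nE$ satisfy*
$$\liminf-\frac1n\log D_n(N)\ge\bar\psi_\mu(N)\quad\text{whenever }c^2N\in\operatorname{supp}\mu .$$
*Then $E\ge\mathcal E(\mu)$.*

*Remark V.1.* Let $k\ge2$, and let the thresholds of $\mu$ lie within a factor $c^2$. By (4), $\bar\psi_\mu=\psi_\mu$ at the noise levels used in Theorem V.2. Every such layered PPM scheme therefore has the least possible normalized energy for its own exponent profile.

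### B. Bounded Noise Uncertainty

The best energy of layered PPM is given by the linear program
$$E_{\rm PPM}(\psi)\triangleq\inf\{\mathcal E(\mu):\ \psi_\mu\ge\psi\text{ on }\mathcal N\}.$$
The next theorem is proved in App. C.

**Theorem V.3.** *Let $\mathcal N$ be compact and let $\psi$ be bounded. Suppose that $\max\mathcal N\le c^2\min\mathcal N$, or that $\mathcal N$ has two elements. Then*
$$E^*(\psi)=E_{\rm PPM}(\psi)\qquad\text{for }k\ge2 .$$
*For $k=1$,*
$$E^*(\psi)\le E_{\rm PPM}(\psi)\le\frac{6}{3+2\sqrt2}\,E^*(\psi)\le1.03\,E^*(\psi).$$

The permitted range of noise levels is about 7.7 dB for $k=1$ and 6.0 dB for $k=2$.

An exponential profile, which is unattainable over all noise levels, has an explicit cost over such a range. The proof is in App. D.

**Corollary V.1.** *Let $\psi(N)=\tilde E/N$ on $\mathcal N=[N_0,\Gamma N_0]$, where $1\le\Gamma\le c^2$. For $k\ge2$,*
$$\frac{E^*(\psi)}{\tilde E}=\frac{\rho^2}2+\frac\rho2\,\Gamma^{c/(2\rho)}+\frac{c\,\Gamma}2\Big(1-\int_1^{\sqrt\Gamma}w^{1/\rho-2}\,dw\Big).\tag{6}$$
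*For $k=2$ this equals $(1+3\Gamma-\Gamma\log\Gamma)/2$. For $k=1$, the right side of (6) is a lower bound, and $6/c^2$ times it is an upper bound.*

### C. Scalar Source With a Polynomial Profile

The following theorem is proved in App. E.

**Theorem V.4.** *For $k=1$,*
$$\frac{(3+2\sqrt2)\,e^{2\sqrt2-1}}{2^{3+\sqrt2}}\ \le\ \liminf_{L\to\infty}\frac{E_{\rm sc}(L)}{L\tilde E}\ \le\ \limsup_{L\to\infty}\frac{E_{\rm sc}(L)}{L\tilde E}\ \le\ \frac{3\sqrt6}4 .$$
*The two constants are $1.7014\ldots$ and $1.8371\ldots$. The lower bound holds even if (1) is required only for $0.05\tilde E\le N\le0.6\tilde E$.*

## VI. Numerical Comparison

We use long-block digital layering as a benchmark, that is, successive refinement [23] with a capacity-achieving code for each layer. A layer of rate $dR$ that is decodable at noise level $N$ costs energy $N\,dR$. For the profile of Corollary V.1 the total is $\tilde E(1+\log\Gamma)/2$. The table lists normalized energies in units of $\tilde E$.

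| $\Gamma$ | $k=1$ (bounds) | $k=2$ (exact, rounded) | Long-block layering |
|---|---|---|---|
| 1 | 2.91 to 3.00 | 2.00 | 0.50 |
| 2 | 3.89 to 4.02 | 2.81 | 0.85 |
| 4 | 5.10 to 5.26 | 3.73 | 1.19 |

For $k=\Gamma=1$, the upper value is exact by [3].

For the profile (1) with $L>1$, long-block layering uses energy
$$\frac12\int_0^\infty\log\frac1{\mathcal F_L(N)}\,dN=\frac{\pi\tilde E}{2\sin(\pi/L)}=\Big(\frac12+o(1)\Big)L\tilde E .$$
By Theorem V.4, for large $L$ the best scalar modulator needs between 3.40 and 3.68 times this energy. The two bounds differ by less than 0.34 dB.

## VII. Summary and Discussion

Under the conditions of Theorem V.3, layered PPM gives the optimal distortion exponents for $k\ge2$ and is within 3% in energy for $k=1$. The converse covers all modulators that obey the energy constraint, including analog PPM and dithered modulo-lattice schemes.

For steep polynomial profiles, zero delay costs between 5.3 and 5.7 dB relative to long-block layering. With a known noise level it costs 7.8 dB. The difference arises because a scalar PPM layer starts to contribute at its threshold, well before it saturates at six times that SNR. A profile over many noise levels benefits from this partial contribution, while a single design point does not.

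## VIII. Future Research

The converse is not tight for general wide noise ranges. Theorem V.2 charges $k(1-\sqrt u)^2$ for a layer with $u<1$, although such a layer contributes nothing to Scheme V.1. For $k=1$ it also misses the straight-line part of (3).

We conjecture that Theorem V.2 holds with $h$ in place of $\bar h$, and with $6$ in place of $c^2$ when $k=1$. We also conjecture that $3\sqrt6/4$ is the true constant in Theorem V.4. Neither statement is proved here.

## Appendix A: Proof of Theorem V.1

Condition on $x$. For $1\le r\le J+1$, let $\mathcal A_r$ be the event that the longest common prefix of the chosen string and the true string has length $r-1$. On $\mathcal A_r$,
$$|\hat v_i-v_i|\le\exp\Big(-\sum_{l<r}R_l\Big).$$

Let $r\le J$. Write $\Lambda_l$ for the weight of the true string $w^l$, and put
$$T_d=\prod_{l=r}^d\Lambda_l,\qquad T=\max_{r\le d\le J}T_d .$$
Consider $w^{r-1}$ and all its extensions whose $r$-th digit is wrong. Let $\Sigma$ be the sum of their scores, divided by the score of $w^{r-1}$.

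A wrong string of length $l$ has mean weight $q_l^{-k}/2$, and distinct strings have independent weights. Hence $\mathbb E\Sigma\le\sum_{d\ge0}2^{-d}=2$. The variables $\Sigma$ and $T$ are independent, and $\mathcal A_r$ implies $\Sigma\ge T$. Markov's inequality gives
$$\Pr(\mathcal A_r)\le2\,\mathbb E\min\{1,1/T\}.$$

Put $u_l=(1-\epsilon)\theta_l/N$ and $\alpha_l=\alpha(u_l)$ for $l\le J$, and put $\alpha_{J+1}=0$. The $\alpha_l$ are non-increasing and at most $1$. A minimum is at most a weighted geometric mean, so
$$\min\{1,1/T\}\le\prod_{d=r}^JT_d^{-(\alpha_d-\alpha_{d+1})}=\prod_{l=r}^J\Lambda_l^{-\alpha_l}.$$
The filter output of $w^l$ is Gaussian with mean $\sqrt{2kE_l/N}$ and variance $1$. With $a=(1-\epsilon)\alpha_l$,
$$\mathbb E\Lambda_l^{-\alpha_l}=\Big(\frac{2q_l^k}{\sqrt\epsilon}\Big)^{\alpha_l}\frac1{\sqrt{1+a}}\exp\Big(-\frac a{1+a}\frac{kE_l}N\Big)\le\frac2{\sqrt\epsilon}\,e^{-kR_lg(u_l)},$$
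where we used $\frac a{1+a}\ge(1-\epsilon)\frac{\alpha_l}{1+\alpha_l}$.

Layers beyond $J$ contribute nothing to $\Psi$. Therefore
$$2\sum_{l<r}R_l+k\sum_{l=r}^JR_lg(u_l)\ge\Psi,\qquad1\le r\le J+1 .$$
Summing over $r$ yields $\mathbb E(\hat v_i-v_i)^2\le4(2/\sqrt\epsilon)^Je^{-\Psi}$.

Let $\bar x_i$ be $x_i$ clipped to $[-\sqrt{2\Psi},\sqrt{2\Psi}]$. Then
$$|\hat x_i-\bar x_i|\le\pi(1+2\Psi)|\hat v_i-v_i|,\qquad\mathbb E(x_i-\bar x_i)^2\le e^{-\Psi}.$$
Since $8\pi^2+2<81$, this proves (5).

For $\mu=\sum_l\mu_l\delta_{\theta_l}$ with finitely many atoms, take $q_l=\lfloor e^{n\mu_l}\rfloor$, $E_l=\theta_l\log q_l$ and $\epsilon=1/n$. The energy is at most $n\mathcal E(\mu)$, and $\Psi/n\to\psi_\mu(N)$. The prefactor in (5) is polynomial in $n$, so $\psi_\mu$ is achieved.

For general $\mu$, round the thresholds up to a fine grid. This does not decrease $\psi_\mu$ and adds arbitrarily little energy. ∎

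## Appendix B: Proof of Theorem V.2

Fix $\delta>0$, an integer $m$, and a finite set $\mathcal N_0$ of noise levels at which the given schemes satisfy (2) for some $\psi$. These remain fixed as $n\to\infty$.

### A tree of source points

Let $q=\lceil e^{n\delta}\rceil$ and $M=q^k$. For a word $w=(w_1,\dots,w_m)$ with $w_l\in\{0,\dots,q-1\}^k$, and an offset $a\in[0,1]^k$, define
$$x_w=a+\sum_{l=1}^m2w_l(2q)^{-l}\in[0,2]^k .$$
Two such points whose words differ within the first $r$ digits are at distance at least $(2q)^{-r}$. Let $W$ be a uniformly distributed word.

If $a$ is uniform, the density of $x_W$ is at most a constant times the Gaussian density. The average over $a$ and the dither of
$$\sum_{N\in\mathcal N_0}\frac{\mathbb E_N\|x_W-\hat x\|^2}{D_n(N)}$$
is then bounded in $n$, where $\mathbb E_N$ is expectation at noise level $N$. For each $n$, fix an offset and a dither for which the sum is at most this average.

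The waveforms of the points $x_w$ span a finite-dimensional space. Represent them by vectors $S_w\in\mathbb R^d$, with $\|S_w\|^2\le knE$. The statistic $\sqrt{2/N}\,S_W+z$, with $z$ standard Gaussian, is sufficient for $W$.

Round $\hat x$ to the nearest $x_w$ and apply Markov's inequality. It follows that, for $N\in\mathcal N_0$, the best decoder of $W_r$ from this statistic has error probability
$$P_e(r,N)\le\exp\{-n[\psi(N)-2r\delta-o(1)]\}.\tag{7}$$

### An auxiliary channel

Fix positive numbers $\theta_0,\dots,\theta_m$ and put $\beta_l=\sqrt{2/\theta_l}$. Let $\lambda=(\lambda_w)$ be a real vector indexed by words.

For $0\le l\le m$, let $\bar S_l(w,\lambda)$ be the average of $S_{w'}$ over the words $w'$ that share their first $l$ digits with $w$, with weights proportional to $e^{\lambda_{w'}}$. Put $\bar S_{-1}=0$ and
$$\xi_l=\bar S_l-\bar S_{l-1},\qquad u_w(\lambda)=\sum_{l=0}^m\beta_l\,\xi_l(w,\lambda).$$
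Note that $\sum_{l=0}^m\xi_l(w,\lambda)=S_w$ and $\|\xi_l\|\le2\sqrt{knE}$.

The functions $u_w$ are bounded and Lipschitz. So, for a Brownian motion $Y$, the system
$$d\lambda_w=u_w(\lambda)\cdot dY-\tfrac12\|u_w(\lambda)\|^2dt,\qquad\lambda_w(0)=0,$$
has a unique strong solution [21, Sec. 5.2].

Let $\mathbb Q$ be the law under which $W$ is uniform and, given $W=w$, the path $Y$ has density $e^{\lambda_w(1)}$ with respect to Wiener measure. Under $\mathbb Q$, write
$$\xi_l(t)=\xi_l(W,\lambda(t)),\qquad I_l=I(W_l;Y\mid W^{l-1}).$$

**Lemma B.1.**

(a) $\sum_{l=1}^m\theta_lI_l\le knE$.

(b) *$I_r$ does not depend on $\theta_0,\dots,\theta_{r-1}$.*

(c) *Suppose that $\theta_0=\dots=\theta_{r-1}=N$. Let $\mathbb P$ be the law under which $W$ is uniform and $Y$ is a Brownian motion with drift $\sqrt{2/N}\,S_W$. Then, for every $\eta>0$, with $\mathbb Q$-probability tending to one,*
$$\frac1n\log\frac{d\mathbb Q}{d\mathbb P}\le k\delta\sum_{l=r}^m\big(\sqrt{\theta_l/N}-1\big)^2+\eta .$$

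*Proof.* (a) The posterior of $W$ at time $t$ is proportional to $e^{\lambda_w(t)}$. Thus $\bar S_l(W,\lambda(t))$ is the conditional mean of $S_W$ given $W^l$ and the path up to time $t$. For each $t$, the $\xi_l(t)$ are martingale differences in $l$, so
$$\sum_l\mathbb E\|\xi_l(t)\|^2=\mathbb E\|S_W\|^2\le knE .\tag{8}$$

Let $\Lambda_l(t)$ be the arithmetic mean of $e^{\lambda_{w'}(t)}$ over the words $w'$ that extend $W^l$. Then $\Lambda_l(1)$ is the density of $Y$ given $W^l$. The $e^{\lambda_{w'}}$-weighted mean of $\xi_i(w',\lambda)$ over these words vanishes for $i>l$. Hence
$$d\Lambda_l=\Lambda_l\,v_l\cdot dY,\qquad v_l=\sum_{i\le l}\beta_i\xi_i .$$
By Sec. IV, $B_l=Y-\int_0^\cdot v_l\,dt$ is a Brownian motion given $W^l$, and
$$\iota_l\triangleq\log\frac{\Lambda_l(1)}{\Lambda_{l-1}(1)}=\beta_l\int_0^1\xi_l\cdot dB_l+\frac{\beta_l^2}2\int_0^1\|\xi_l\|^2dt .\tag{9}$$
Taking expectations gives $\theta_lI_l=\mathbb E\int_0^1\|\xi_l\|^2dt$. Now sum over $l$ and use (8).

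(b) Condition on $W$, and consider only words that extend $W^{r-1}$. For these words $u_w=v_{r-1}+\tilde u_w$, where
$$\tilde u_w=\sum_{l\ge r}\beta_l\,\xi_l(w,\lambda)$$
depends on $\lambda$ only through the differences $\lambda_w-\lambda_{w'}$ among them. These differences satisfy
$$d(\lambda_w-\lambda_{w'})=(\tilde u_w-\tilde u_{w'})\cdot(\tilde u_W\,dt+dB_m)-\tfrac12\big(\|\tilde u_w\|^2-\|\tilde u_{w'}\|^2\big)dt .$$
This is a closed system with Lipschitz coefficients, and it does not involve $\beta_0,\dots,\beta_{r-1}$. Its solution at time $1$ determines $\iota_r$. So $I_r=\mathbb E\iota_r$ does not involve them either.

(c) Put $b=\sqrt{2/N}$ and
$$\Delta=u_W-bS_W=\sum_{l\ge r}(\beta_l-b)\xi_l .$$
Then
$$\log\frac{d\mathbb Q}{d\mathbb P}=\int_0^1\Delta\cdot dB_m+\frac12\int_0^1\|\Delta\|^2dt .$$
For $i<l$, the process $\xi_i$ is determined causally by $Y$ and $W^{l-1}$. Since $dB_{l-1}-dB_l=\beta_l\xi_l\,dt$,
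$$\beta_l\int_0^1\xi_i\cdot\xi_l\,dt=\int_0^1\xi_i\cdot dB_{l-1}-\int_0^1\xi_i\cdot dB_l .$$
Each stochastic integral in the last two displays and in (9) has mean zero and variance $O(n)$, whatever the dimension $d$. Therefore, up to a term with second moment $O(n)$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_{l\ge r}(b/\beta_l-1)^2\,\iota_l .$$
Finally, $\Lambda_{l-1}(1)$ is the mean of $M$ positive numbers, one of which is $\Lambda_l(1)$. Hence $\iota_l\le\log M=kn\delta+o(1)$. Chebyshev's inequality completes the proof. ∎

**Lemma B.2.** *Suppose that, for some $N\in\mathcal N_0$,*
$$2r\delta+k\delta\sum_{l=r}^m\big(\sqrt{\theta_l/N}-1\big)^2<\psi(N).\tag{10}$$
*Then $I_r\ge(1-o(1))\,kn\delta$.*

*Proof.* By Lemma B.1(b), we may take $\theta_0=\dots=\theta_{r-1}=N$. Choose $\tau$ strictly between the second term on the left of (10) and $\psi(N)-2r\delta$.

Apply the decoder of (7) to $Y(1)$. Its error probability under $\mathbb P$ is $P_e(r,N)$. Its error probability under $\mathbb Q$ is therefore at most
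$$e^{n\tau}P_e(r,N)+\mathbb Q\Big(\log\frac{d\mathbb Q}{d\mathbb P}>n\tau\Big).$$
Both terms tend to zero, by (7) and Lemma B.1(c). Fano's inequality gives the claim. ∎

### Completion of the proof

We may assume that $\mu\ne0$. Fix $\eta\in(0,1)$ and take $\psi=\bar\psi_\mu$. For each $m$, choose quantiles $\theta_1\ge\dots\ge\theta_m$ of $\mu$ in its support so that
$$\mu_m=\frac{|\mu|}m\sum_l\delta_{\theta_l}$$
converges weakly to $\mu$. Put $\delta=(1-\eta)|\mu|/m$ and $N_r=\theta_r/c^2$, and let $\mathcal N_0=\{N_1,\dots,N_m\}$.

We have $\theta_l/N_r\ge c^2$ for $l<r$, and $\theta_l/N_r\le c^2$ for $l\ge r$. So the left side of (10) at $N=N_r$ equals
$$2\delta+(1-\eta)\,\bar\psi_{\mu_m}(N_r).$$
On the compact set $c^{-2}\operatorname{supp}\mu$, the function $\bar\psi_\mu$ is continuous and positive, and $\bar\psi_{\mu_m}\to\bar\psi_\mu$ uniformly. Thus, for large $m$, (10) holds for every $r$.

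Lemmas B.2 and B.1(a) now give
$$E\ge\delta\sum_l\theta_l=(1-\eta)\,\mathcal E(\mu_m).$$
Let $m\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Proof of Theorem V.3

Theorem V.1 gives $E^*\le E_{\rm PPM}<\infty$. It remains to bound $E_{\rm PPM}$ from above.

*Case 1: $\max\mathcal N\le c^2\min\mathcal N$.* Take distinct $N_1,\dots,N_p\in\mathcal N$. The continuous map
$$(\mu_i)_i\longmapsto\Big(\tfrac12\Big[\psi(N_i)-\sum_{j\ne i}\mu_j\,\bar h(c^2N_j/N_i)\Big]_+\Big)_i$$
sends the box $\prod_i[0,\psi(N_i)/2]$ into itself. By Brouwer's theorem it has a fixed point.

Since $\bar h(c^2)=2$, the corresponding measure $\mu=\sum_i\mu_i\delta_{c^2N_i}$ satisfies $\bar\psi_\mu(N_i)\ge\psi(N_i)$, with equality whenever $\mu_i>0$. Theorem V.2 then gives $\mathcal E(\mu)\le E^*$.

The measures on $c^2\mathcal N$ with energy at most $E^*$ form a weakly compact set, and each constraint $\bar\psi_\mu(N)\ge\psi(N)$ is weakly closed. By the finite intersection property, one such measure satisfies all the constraints.

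For this measure, $\theta/N\ge1$ whenever $\theta\in\operatorname{supp}\mu$ and $N\in\mathcal N$. By (4), it is feasible for $E_{\rm PPM}$ if $k\ge2$. If $k=1$, it becomes feasible when its thresholds are multiplied by $6/c^2$.

*Case 2: $\mathcal N=\{N_1,N_2\}$ with $N_1>c^2N_2$.* Write $\psi_i=\psi(N_i)$. The measure
$$\mu=\tfrac12\psi_1\,\delta_{c^2N_1}+\tfrac12(\psi_2-\psi_1)_+\,\delta_{c^2N_2}$$
is feasible, after the same dilation if $k=1$. We show that $E^*\ge\mathcal E(\mu)$. If $\mu$ has at most one atom, this is Theorem V.2. So assume that $0<\psi_1<\psi_2$.

Use the construction of App. B with small $\delta$, $\mathcal N_0=\mathcal N$, and
$$j=\lfloor\psi_1/(2\delta)\rfloor-2,\qquad m=\lfloor\psi_2/(2\delta)\rfloor-2 .$$
Let $G(\theta)$ be the value of $\sum_{l>j}I_l$ when $\theta_l=\theta$ for all $l>j$. By Lemma B.1(b), it can be computed with all thresholds equal to $\theta$, in which case $u_W=\sqrt{2/\theta}\,S_W$. Hence
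$$G(\theta)=I\big(W;\sqrt{2/\theta}\,S_W+z\mid W^j\big).$$
By Sec. IV, $\theta G(\theta)$ is non-decreasing in $\theta$.

First take $\theta_l=c^2N_2$ for $l>j$. For $r>j$ and $N=N_2$, the left side of (10) is $2(m+1)\delta<\psi_2$. Therefore
$$N_1G(N_1)\ge c^2N_2\,G(c^2N_2)\ge(1-o(1))\,c^2N_2(m-j)\,kn\delta .$$

Next take $\theta_l=c^2N_1$ for $l\le j$, and $\theta_l=N_1$ for $l>j$. For $r\le j$ and $N=N_1$, the left side of (10) is $2(j+1)\delta<\psi_1$. Lemmas B.2 and B.1(a), applied to this choice, give
$$knE\ge(1-o(1))\,c^2N_1\,j\,kn\delta+N_1G(N_1).$$
Combining the last two displays and letting $n\to\infty$, and then $\delta\to0$, yields $E\ge\mathcal E(\mu)$. ∎

## Appendix D: Proof of Corollary V.1

Let $\nu$ be a finite measure on $[1,V]$, and let $\mu$ be its image under $w\mapsto c^2N_0w^2$. For $1\le v\le V$,
$$\bar\psi_\mu(N_0v^2)=2|\nu|+\int_{[1,v]}\big[k(cw/v-1)^2-2\big]\,d\nu(w).$$
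This function of $v$ is Lipschitz and equals $2|\nu|$ at $v=1$. Away from the atoms of $\nu$,
$$\frac d{dv}\bar\psi_\mu(N_0v^2)=-\frac{2k}{v^3}\big[A_2(v)-vA_1(v)\big],\qquad A_i(v)\triangleq\int_{[1,v]}(cw)^i\,d\nu(w).\tag{11}$$

Take $V=\sqrt\Gamma$ and $H=\int_1^Vw^{1/\rho-2}dw$. We first check that $H\le1$. If $\rho\ge1$, then $H\le\log c<1$. If $\rho<1$, then
$$H\le\frac\rho{1-\rho}\big(c^{(1-\rho)/\rho}-1\big)\le1,$$
because $c^{(1-\rho)/\rho}\le e^{1-\rho}\le1/\rho$.

Now let
$$\nu=\frac1{2c}\Big(\rho\,\delta_1+w^{1/\rho-2}\,dw+(1-H)\,\delta_V\Big).$$
Then $|\nu|=\frac12$. For $v<V$, direct integration with $k=2/\rho^2$ gives
$$kA_1(v)=\frac{v^{1/\rho}}\rho,\qquad kA_2(v)=1+\frac{v^{1+1/\rho}}\rho .$$
By (11), $\bar\psi_\mu(N_0v^2)=v^{-2}$ on $[1,V]$.

After multiplying $\nu$ by $\tilde E/N_0$, we have $\bar\psi_\mu=\psi$ on $\mathcal N$, and $\mathcal E(\mu)/\tilde E$ equals the right side of (6). Theorem V.2 gives the lower bound. Theorem V.1 and (4) give the upper bound. ∎

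## Appendix E: Proof of Theorem V.4

Here $k=1$, $\rho=\sqrt2$ and $c=1+\sqrt2$.

*Lower bound.* Let $V=2^{1+1/\sqrt2}$, so that $V^{1-1/\rho}=\rho$. In the notation of App. D, take the positive measure
$$\nu=\frac1{\rho c}\,\delta_1+\Big(\frac2w-\frac c2\,w^{1/\rho-2}\Big)dw\quad\text{on }[1,V].$$
Direct integration gives
$$A_1(v)=2cv-\frac{c^2}\rho v^{1/\rho},\qquad A_2(v)=c^2v^2-\frac{c^2}\rho v^{1+1/\rho},\qquad|\nu|=2\log V+\frac12-\sqrt2 .$$
Since $c^2-2c=1$, we have $A_2(v)-vA_1(v)=v^2$.

Choose $N_0=\tilde Ee^{-2|\nu|}$. By (11),
$$\bar\psi_\mu(N)=\log(\tilde E/N)\quad\text{on }[N_0,V^2N_0]\subset[0.05\tilde E,\,0.6\tilde E].$$
Schemes that satisfy (1) on this interval meet the hypothesis of Theorem V.2 with $n=L$. Hence
$$\liminf_{L\to\infty}\frac{E_{\rm sc}(L)}L\ge\mathcal E(\mu)=N_0A_2(V)=\frac{c^2V^2N_0}2=\frac{c^2\,e^{2\sqrt2-1}}{2V^2}\,\tilde E,$$
which is the stated constant times $\tilde E$.

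*Upper bound.* By (3),
$$\kappa\triangleq\frac12\int_1^6\big(2-h(u)\big)\frac{du}u=\log\frac{3\sqrt6}2 .$$
It follows that
$$\int_{-\infty}^yh(e^t)\,dt\ge2(y-\kappa),\qquad y\ge0 .$$

Fix $\delta>0$. For large $L$, use Scheme V.1 with infinitely many layers and
$$q_l=\lfloor e^{(1+\delta)\delta L/2}\rfloor,\qquad R=\log q_l,\qquad\theta_l=\tilde E\,e^{\kappa+3\delta-\delta l},\qquad1-\epsilon=e^{-\delta}.$$
Its energy is
$$R\sum_l\theta_l\le\tfrac12(1+\delta)\,e^{\kappa+3\delta}\,L\tilde E .$$

Let $N\le\tilde E$ and $z=\log(\tilde E/N)$. Since $h$ is non-decreasing,
$$\Psi=R\sum_{l\ge1}h\big(e^{z+\kappa+2\delta-\delta l}\big)\ge\frac R\delta\int_{-\infty}^{z+\kappa+\delta}h(e^t)\,dt\ge\frac{2R}\delta(z+\delta).$$
Also $J\le(z+\kappa+3\delta)/\delta$. So $\Psi\to\infty$ and $J/\Psi\to0$ as $L\to\infty$, uniformly in $z\ge0$. Moreover, $2R/(\delta L)\to1+\delta$. By (5), for all large $L$ and all $N\le\tilde E$,
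$$D(N)\le e^{-L(z+\delta)}\le\tfrac12(N/\tilde E)^L\le\mathcal F_L(N).$$

To cover $N>\tilde E$, also send $\sqrt{2\tilde E}\,\operatorname{sign}(x)$ on one further orthogonal pulse. With $y=\tilde E/N<1$, the best linear estimate from this pulse has distortion
$$1-\frac2\pi\cdot\frac{4y}{1+4y}\le\frac1{1+y}\le\mathcal F_L(N).$$
The first inequality holds because $8(1+y)\ge\pi(1+4y)$ on $[0,1]$.

The extra energy $2\tilde E$ is $o(L)$. Letting $\delta\to0$ gives the constant $e^\kappa/2=3\sqrt6/4$. ∎
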